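# The Query Complexity of the Free Energy of Dense Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of a dense Markov random field can be estimated from a number of interactions that does not depend on the size of the model. We determine the exponents of this number in both the accuracy $\varepsilon$ and the inverse temperature $\beta\ge1$. For every fixed interaction order and alphabet, $\tilde O(\min\{\beta^2\varepsilon^{-2},\varepsilon^{-4}\})$ non-adaptive queries suffice. Adaptive algorithms need as many up to a subpolynomial factor, already for Ising models. In particular, at every fixed positive temperature the query complexity is $\tilde\Theta(\varepsilon^{-2})$, even at or beyond a phase transition, and the running time is polynomial in $1/\varepsilon$. The estimator parametrizes candidate mean-field solutions by weights on a few sampled fibres of the interaction tensor. It then evaluates all candidates on one shared sparse sample.

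**Keywords:** Markov Random Fields · Partition Function · Query Complexity · Mean-Field Approximation · Tensor Unfoldings

## 1 Introduction

Goldreich, Goldwasser and Ron (1998) showed that the maximum cut of a dense graph can be estimated from a random subgraph of constant size. Alon et al. (2003) extended this to dense constraint satisfaction problems. It is now known that $O(\varepsilon^{-2})$ variables give additive accuracy $\varepsilon$ (Bender and Krauthgamer, 2026; Bei and Wu, 2026; He, 2026). For the maximum cut such a sample contains $O(\varepsilon^{-4})$ matrix entries, and non-adaptive algorithms cannot do with fewer (He, 2026).

Optimization is the zero-temperature limit of computing the *free energy*, or normalized log-partition function, of a *Markov random field* (MRF). This quantity is needed to evaluate likelihoods and to compare models. Jain, Koehler and Mossel (2018) proved that it can be estimated from $\tilde O(\varepsilon^{-8})$ variables and that a polynomial dependence on $1/\varepsilon$ is necessary. The correct power was left open. Their running time is $2^{\tilde O(\varepsilon^{-2})}$, except for ferromagnetic and high-temperature models.

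This paper determines how many interactions must be read at each temperature. Write $\bar\beta=\min\{\beta,1/\varepsilon\}$. We prove an upper bound of
$$
C\,\bar\beta^{2}\varepsilon^{-2}\log^5(1/\varepsilon)
$$
queries for MRFs of any fixed order and alphabet (Theorem 3.5). We also prove a lower bound of
$$
c\,\bar\beta^{2}\varepsilon^{-2}\exp\big(-C\sqrt{\log\bar\beta}\,\big)
$$
queries for adaptive algorithms on Ising models (Theorem 3.7). At fixed temperature, the free energy therefore needs only polylogarithmically more queries than the bias of a coin.

The main difficulty is that this budget allows only about $\beta^2$ queries per sampled variable, so an optimizer can overfit the sample. We avoid this by optimizing over only $\tilde O(\beta^2)$ weights. All other degrees of freedom are determined from these weights by a contraction, which can be simulated with negligible bias.

Section 2 fixes the model. Section 3 contains the estimator and both bounds. Section 4 discusses earlier work, and Section 5 lists the remaining gaps.

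## 2 Background

The order $D\ge2$ and the alphabet size $q\ge2$ are fixed. The letters $c,C$ denote positive constants that depend only on $D$ and $q$. The accuracy $\varepsilon$ is always smaller than a suitable such constant.

Let $\Omega=[N]\times[q]$ be the set of variable–label pairs. For $f:\Omega\to\mathbb R$ we write $f_i=f(i,\cdot)\in\mathbb R^q$. We use the inner product $\langle f,g\rangle=N^{-1}\sum_\omega f(\omega)g(\omega)$ and its norm $\|\cdot\|$. On $\Omega^{D-1}$ the corresponding weight is $N^{-(D-1)}$. A labeling $s\in[q]^N$ is identified with the indicator function of $\{(i,s_i)\}_{i\in[N]}$.

For a tensor $K:\Omega^D\to\mathbb R$ put
$$
K[f_1,\dots,f_D]=N^{-D}\sum_{\omega_1,\dots,\omega_D}K(\omega_1,\dots,\omega_D)f_1(\omega_1)\cdots f_D(\omega_D).
$$
Exponents inside the brackets denote repeated arguments. The function $K[\cdot,f_2,\dots,f_D]$ represents this form in its first argument. The *unfolding* of $K$ is the linear map $\mathbf K$ with $\mathbf K(f_2\otimes\dots\otimes f_D)=K[\cdot,f_2,\dots,f_D]$.

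**Definition 2.1 (Dense MRF).** A *model* is a symmetric tensor $K:\Omega^D\to[-1,1]$ that vanishes whenever two arguments share a variable. Its energy is $\mathcal E(f)=K[f^D]$. Its free energy at temperature $T=1/\beta$ is
$$
F=\frac TN\log\sum_{s\in[q]^N}e^{\beta N\mathcal E(s)},
$$
with $F=\max_s\mathcal E(s)$ at $T=0$. A *query* names $D$ variables and returns the $q^D$ entries of $K$ on them. An *Ising model* has $D=2$, labels $\pm1$, and $K((i,a),(j,b))=W_{ij}ab$.

Let $\mathcal P$ be the set of functions $p$ for which every $p_i$ is a probability vector. Let $H(p)$ be the average entropy of the $p_i$. The *mean-field* objective and its optimum are
$$
\Phi(p)=\mathcal E(p)+TH(p),\qquad F^*=\max_{p\in\mathcal P}\Phi(p).
$$
The *local field* is $h(p)=\nabla\mathcal E(p)=D\,K[\cdot,p^{D-1}]$. The softmax is $\sigma(v)_a=e^{v_a}/\sum_be^{v_b}$. We use the following standard facts.

* **(F1)** $F^*\le F$ and $0\le F-\max_s\mathcal E(s)\le T\log q$.
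* **(F2)** If $T>0$, $\Psi$ is smooth and $p$ maximizes $\Psi+TH$ on $\mathcal P$, then $p_i=\sigma(\beta\nabla\Psi(p)_i)$ for all $i$.
* **(F3)** The map $\sigma$ is 1-Lipschitz in the Euclidean norm. On $\mathcal P$, the function $H$ is 1-strongly concave and satisfies $|H(p)-H(p')|\le C\|p-p'\|^{1/2}$.
* **(F4)** If the labels $s_i\sim p_i$ are independent, then $\mathbb E\,\mathcal E(s)=\mathcal E(p)$ and $\mathbb E\,h(s)=h(p)$. By the Efron–Stein inequality, $\operatorname{Var}\mathcal E(s)$ and $\mathbb E\|h(s)-h(p)\|^2$ are at most $C/N$.

By (F1), the free energies at any two temperatures in $[0,\varepsilon]$ differ by at most $\varepsilon\log q$. In the lemmas below we therefore assume $1\le\beta\le1/\varepsilon$.

## 3 Estimating the Free Energy from Few Queries

We first reduce the number of variables. A list $x\in[N]^n$ defines a model on $n$ variables, with entries $K((x_{t_1},a_1),\dots,(x_{t_D},a_D))$. Denote its free energy by $F(x)$. The next theorem is a positive-temperature counterpart of the sampling theorems cited in the introduction.

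**Theorem 3.1 (Sampling variables).** *For every model and every $T>0$ we have $0\le F-F^*\le C/\sqrt N$. If $x$ is uniform on $[N]^n$, then $\mathbb E|F(x)-F^*|\le C/\sqrt n$.*

*Proof.* Let $x_1,\dots,x_n$ be independent, and suppose that the average of their laws is uniform on $[N]$. We show that
$$
\mathbb E F(x)\le F^*+C/\sqrt n. \tag{1}
$$
This covers both a uniform sample and the list $(1,\dots,N)$.

For $s\in[q]^n$ put $\mu_{x,s}=\frac Nn\sum_t\mathbf 1_{(x_t,s_t)}$. The energy of $s$ in the sampled model is $\mathcal E(\mu_{x,s})$. Let $\gamma_{t,a}$ be independent centered Gumbel variables, so that
$$
\psi(v):=T\log\sum_ae^{\beta v_a}=\mathbb E\max_a(v_a+T\gamma_{t,a}).
$$
Apply this identity to one variable at a time and move the expectations outside the maxima. This gives the bound of Hazan and Jaakkola (2012),
$$
F(x)\le\mathbb E_\gamma\max_s\Big[\mathcal E(\mu_{x,s})+\frac Tn\sum_t\gamma_{t,s_t}\Big]. \tag{2}
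$$

Fix a maximizer $s$ and write $\mu=\mu_{x,s}$. Let $p\in\mathcal P$ maximize
$$
\sum_{j=0}^{D-1}\frac{K[p^{j+1},\mu^{D-1-j}]}{j+1}+TH(p).
$$
By (F2), $p_i=\sigma(\beta g_i)$, where $g=g_{\mu,p}=\sum_{j=0}^{D-1}K[\cdot,p^j,\mu^{D-1-j}]$. Hence $\langle p,g\rangle+TH(p)=N^{-1}\sum_i\psi(g_i)$. Telescoping gives $\mathcal E(\mu)-\mathcal E(p)=\langle\mu-p,g\rangle$, and so
$$
\mathcal E(\mu)=\Phi(p)+\langle\mu,g\rangle-\frac1N\sum_i\psi(g_i).
$$
Put $z_t=(x_t,\gamma_t)$ and $\phi_g(z_t)=\max_a(g(x_t,a)+T\gamma_{t,a})$. Let $z'$ be an independent copy of $z$. The maximum in (2) is then at most
$$
F^*+\mathbb E_{z'}\frac1n\sum_t\big(\phi_g(z_t)-\phi_g(z'_t)\big).
$$

Let $\mathcal G$ consist of all $g_{\mu,p}$ with $p\in\mathcal P$ and $\mu=\mu_{y,s}$, where $s\in[q]^n$ and $y_t\in\{x_t,x_t'\}$ for each $t$. This class is unchanged when $z_t$ and $z'_t$ are exchanged. Symmetrization with independent uniform signs $\rho$ therefore gives
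$$
\mathbb EF(x)-F^*\le\frac2n\mathbb E\sup_{g\in\mathcal G}\sum_t\rho_t\phi_g(z_t)\le\frac{2\sqrt2}n\mathbb E\sup_{g\in\mathcal G}\sum_{t,a}\rho_{t,a}\,g(x_t,a).
$$
The second step is the vector contraction inequality of Maurer (2016). It states that $\mathbb E\sup_v\sum_t\rho_t\phi_t(v_t)\le\sqrt2\,\mathbb E\sup_v\sum_{t,a}\rho_{t,a}v_{t,a}$ for 1-Lipschitz functions $\phi_t:\mathbb R^q\to\mathbb R$ and any bounded set of arrays $v$.

Put $G(\omega_2,\dots,\omega_D)=\sum_{t,a}\rho_{t,a}K((x_t,a),\omega_2,\dots,\omega_D)$. Every entry satisfies $\mathbb E_\rho|G|\le\sqrt{nq}$. The $j$th summand of $g$ contributes an average of entries of $G$, taken over $j$ uniform elements of $[N]$ and $D-1-j$ uniform positions in $[n]$. Once these are fixed, only $(2q)^{D-1}$ entries can occur, whatever $g$ is. The last expected supremum is thus at most $D(2q)^{D-1}\sqrt{nq}$. This proves (1) and the first claim.

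Now let $x$ be uniform. Restricting a maximizer of $\Phi$ to the sample and using (F1) gives $\mathbb EF(x)\ge F^*-C/n$. Changing one $x_t$ changes $F(x)$ by at most $2D/n$, so $\operatorname{Var}F(x)\le C/n$. Together with (1), this proves the second claim. ∎

The sampled model still has at least order $\varepsilon^{-4}$ interactions. The next two lemmas allow us to leave most of them unread.

### 3.1 Fibres as Features

A *fibre* of $K$ is a function $K(\cdot,\omega_2,\dots,\omega_D)$ on $\Omega$. Reading it costs one query per variable.

**Lemma 3.2.** *Let $\Pi$ be the orthogonal projector onto the span of $k=\lceil C\beta^2\log(2\beta)\rceil$ independent uniform fibres. With probability at least $0.99$,*
$$
\|(I-\Pi)\mathbf K\|_{\rm op}\le\delta_0:=\frac T{2D^2}. \tag{3}
$$
*If (3) holds, then all $p,p'\in\mathcal P$ satisfy the following, where $\Delta=p-p'$ and $\Lambda=D^2q^{D/2}$:*
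$$
\|(I-\Pi)(h(p)-h(p'))\|\le\tfrac T2\|\Delta\|, \tag{4}
$$
$$
\mathcal E(p)-\mathcal E(p')\ge\langle h(p'),\Delta\rangle-\tfrac\Lambda2\|\Pi\Delta\|^2-\tfrac T2\|\Delta\|^2. \tag{5}
$$

*Proof.* Let $\varphi$ be a uniform fibre multiplied by $q^{(D-1)/2}$. Then $\mathbb E\varphi\varphi^*=\mathbf K\mathbf K^*=:\Sigma$ and $\|\varphi\|^2\le q^D$. Let $P_j$ project onto the orthogonal complement of the first $j$ fibres, and put $M_j=\Sigma^{1/2}P_j\Sigma^{1/2}$. Thus $\|M_j\|_{\rm op}=\|P_j\mathbf K\|_{\rm op}^2$.

The next fibre $\varphi$ satisfies $P_j-P_{j+1}\succeq q^{-D}P_j\varphi\varphi^*P_j$. Consequently
$$
0\preceq M_{j+1}\preceq M_j,\qquad\mathbb E[M_j-M_{j+1}\mid P_j]\succeq q^{-D}M_j^2.
$$
If $0\preceq A\preceq M$ and $r\ge1$ is an integer, Jensen's inequality in an eigenbasis of $A$ gives $\operatorname{tr}A^r\le\operatorname{tr}(AM^{r-1})$. Hence
$$
\mathbb E\operatorname{tr}M_{j+1}^r\le\mathbb E\operatorname{tr}M_j^r-q^{-D}\,\mathbb E\operatorname{tr}M_j^{r+1}.
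$$
Sum this over $\kappa=\lceil2q^D/\delta_0^2\rceil$ consecutive steps. The traces decrease with $j$, so
$$
\mathbb E\operatorname{tr}M_{j+\kappa}^{r+1}\le\tfrac12\delta_0^2\,\mathbb E\operatorname{tr}M_j^r.
$$
Since $\operatorname{tr}M_0\le q^D$, induction and Markov's inequality give $\Pr(\|M_{r\kappa}\|_{\rm op}>\delta_0^2)\le2^{-r}q^D/\delta_0^2$. Taking $r=\lceil\log_2(100q^D/\delta_0^2)\rceil$ proves (3).

Elements of $\mathcal P$ have norm at most 1, so $\|p^{\otimes(D-1)}-p'^{\otimes(D-1)}\|\le(D-1)\|\Delta\|$. This gives (4).

For $\bar p\in\mathcal P$, symmetry gives
$$
K[\Delta^2,\bar p^{D-2}]=K[(\Pi\Delta)^2,\bar p^{D-2}]+K[(I-\Pi)\Delta,\ \Delta+\Pi\Delta,\ \bar p^{D-2}].
$$
The absolute value is at most $q^{D/2}\|\Pi\Delta\|^2+2\delta_0\|\Delta\|^2$, by Cauchy–Schwarz and (3). Taylor's formula with second-order remainder yields (5). ∎

### 3.2 Debiased Local Updates

Fix a labeling $s$ and a variable $i$. One query at $i$ and uniform variables $j_2,\dots,j_D$ reveals
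$$
D\,K((i,\cdot),(j_2,s_{j_2}),\dots,(j_D,s_{j_D}))\in[-D,D]^q,
$$
which is an unbiased estimate of $h(s)_i$. A *batch* is the mean of $d=\lceil C\beta^2\log(1/\varepsilon)\rceil$ independent such estimates. Inserting a batch into the softmax leaves too much bias, so we correct it with a Taylor expansion. We use the smoothed softmax $\pi(v)_a=(1-\varepsilon^2)\sigma(v)_a+\varepsilon^2/q$.

**Lemma 3.3.** *Let $s$, $i$ and an offset $o\in\mathbb R^q$ be given, and put $v=\beta(h(s)_i+o)$. Each of the following tasks can be done with $O(\log(1/\varepsilon))$ batches.*

1. *Draw a label whose law $\tilde p$ satisfies $|\tilde p_a/\pi(v)_a-1|\le\varepsilon^2$ for all $a$.*
2. *Given a label $a$, estimate $\log\tilde p_a$ with an error $X$ that satisfies $\mathbb Ee^{\pm\beta\varepsilon X}\le e^{3\beta^2\varepsilon^2}$.*

*Proof.* Put $J=\lceil4\log_2(1/\varepsilon)\rceil$ and $r=10^{-3}$. Let $Y_0,\dots,Y_J$ be independent copies of $\beta(\text{batch}+o)$. By Hoeffding's inequality, $\Pr(\|Y_j-v\|_\infty>r)\le\varepsilon^8$.

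Let $\mathcal A$ be the event that $\|Y_j-v\|_\infty\le r$ for all $j$. It has probability at least $1-\varepsilon^7$. Given $\mathcal A$, the $Y_j$ remain independent and have a common mean $v'$. Since $\|Y_j-v\|_\infty\le2D\beta$ always holds, $\|v'-v\|_\infty\le\varepsilon^6$.

For a real-analytic $f:\mathbb R^q\to\mathbb R$ define
$$
\hat f=\sum_{j=0}^J\frac1{j!}\nabla^jf(Y_0)[Y_1-Y_0,\dots,Y_j-Y_0].
$$
Suppose that $f$ is holomorphic near the complex polydisc $\|z-v\|_\infty\le1$, and that $|f-f(v)|\le M$ on this polydisc. Let $\|y-v\|_\infty\le\frac12$ and $j\ge1$. Cauchy's estimate in $j$ variables, each on a disc of radius $1/(2j)$, gives
$$
\frac1{j!}\big|\nabla^jf(y)[u_1,\dots,u_j]\big|\le M(2e)^j\prod_l\|u_l\|_\infty.
$$
This is at most $M(11r)^j$ when all $\|u_l\|_\infty\le2r$. Moreover, $\mathbb E[\hat f\mid\mathcal A,Y_0]$ is the degree-$J$ Taylor polynomial of $f$ about $Y_0$, evaluated at $v'$. Summing geometric series gives
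$$
|\hat f-f(v)|\le M/40\ \text{ on }\mathcal A,\qquad\big|\mathbb E[\hat f\mid\mathcal A]-f(v)\big|\le M2^{-J}+11M\varepsilon^6\le2M\varepsilon^4. \tag{6}
$$

On the polydisc, $\sum_be^{z_b}$ has argument in $[-1,1]$. Its modulus lies between $\cos(1)\sum_be^{\operatorname{Re}z_b}$ and $\sum_be^{\operatorname{Re}z_b}$. Thus $|\arg\sigma(z)_a|\le2$ and $e^{-2}\le|\sigma(z)_a|/\sigma(v)_a\le e^2/\cos(1)$. The two summands of $\pi(z)_a$ form an angle of at most 2, so their sum has modulus at least $\cos(1)$ times the sum of their moduli. It follows that
$$
\tfrac1{14}\le|\pi(z)_a|/\pi(v)_a\le14,\qquad|\arg\pi(z)_a|\le2.
$$
Hence (6) applies to $\pi_a$ with $M=15\pi(v)_a$, and to $\log\pi_a$ with $M=5$.

For the first task, compute $(\hat\pi_a)_a$ from the same batches. These numbers sum to 1, because $\sum_a\pi_a\equiv1$, and they are positive on $\mathcal A$. Draw a label from them if they form a probability vector, and return the label 1 otherwise. Then $|\tilde p_a-\pi(v)_a|\le30\varepsilon^4\pi(v)_a+\varepsilon^7$. This suffices because $\pi(v)_a\ge\varepsilon^2/q$.

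For the second task, take $f=\log\pi_a$ and clip $\hat f$ to $[\log(\varepsilon^2/q)-1,\,1]$. On $\mathcal A$ no clipping occurs and $|X|\le1$. Also $|\mathbb E[X\mid\mathcal A]|\le\varepsilon$, and $e^{|X|}\le C\varepsilon^{-2}$ always. For $\lambda=\pm\beta\varepsilon$ we have $\varepsilon\le|\lambda|\le1$, and therefore
$$
\mathbb Ee^{\lambda X}\le1+|\lambda|\varepsilon+\lambda^2+C\varepsilon^5\le e^{3\lambda^2}.\qquad∎
$$

### 3.3 The Estimator

**Definition 3.4 (Free energy estimator).** Put $n=\lceil C_0\varepsilon^{-2}\log^2(1/\varepsilon)\rceil$ for a large constant $C_0$, and put $R=\lceil\log_2(1/\varepsilon)\rceil+1$.

1. Draw $x$ uniformly from $[N]^n$. All later steps refer to the sampled model on $n$ variables.
2. Read $k$ fibres as in Lemma 3.2. Let $\mathcal N$ be an $\varepsilon^3$-net, of size at most $(C/\varepsilon^3)^k$, of the ball of radius $2\Lambda$ in their span.
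3. For each *candidate* $(w,w')\in\mathcal N^2$, start from the constant labeling $s^0\equiv1$. For $\ell=1,\dots,R$, do the following.
   * Estimate $h(s^{\ell-1})$ by $g^\ell$, using one batch per variable.
   * Set the offset to $w-\Pi g^\ell$. If $\ell=R$, add $w'$ to it.
   * Draw every $s_i^\ell$ by Lemma 3.3(1), using the labeling $s^{\ell-1}$ and the $i$th component of the offset.
4. For each candidate, let $p_i^R$ be the law from which $s^R_i$ was drawn. Estimate $\log p_i^R(s_i^R)$ by $\hat l_i$, using Lemma 3.3(2). Estimate $\mathcal E(s^R)$ by an average $\hat{\mathcal E}$ over $\lceil2n\beta^2\rceil$ uniform $D$-tuples.
5. Return the largest score $\hat S=\hat{\mathcal E}-\frac Tn\sum_i\hat l_i$ among all candidates.

Within one candidate, all batches and other random choices are independent. Different candidates use the same random tuples of variables. This is possible because one query reveals the entries for all labels.

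**Theorem 3.5 (Upper bound).** *Let $\beta\in[1,\infty]$ and $\bar\beta=\min\{\beta,1/\varepsilon\}$. For every model with $N\ge C\varepsilon^{-2}$, the free energy can be estimated within $\varepsilon$, with probability at least $2/3$, from*
$$
C\bar\beta^2\varepsilon^{-2}\log^5(1/\varepsilon)
$$
*non-adaptive queries. The number of arithmetic operations, including exponentials and logarithms, is at most $\varepsilon^{-C\bar\beta^2\log(2\bar\beta)}$.*

*Proof.* By (F1) and a rescaling of $\varepsilon$, it suffices to obtain error $C\varepsilon$ when $\beta\le1/\varepsilon$.

The estimator makes $O(nk+nRd\log(1/\varepsilon))$ queries, and all of them can be drawn in advance. Each candidate costs $\varepsilon^{-O(1)}$ operations, since a derivative tensor in Lemma 3.3 has at most $q^J$ entries, computable by power series arithmetic. This gives both complexity claims.

From now on $F$, $F^*$ and $\Phi$ refer to the sampled model. By Theorem 3.1, with probability at least $0.95$ both $F$ and $F^*$ are within $C\varepsilon$ of the original free energy. We condition on the sample and on fibres that satisfy (3).

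For a given candidate, let $p^\ell\in\mathcal P$ be the law of the labels $s^\ell_i$ conditional on the earlier rounds and on $g^\ell$. Under this conditioning the labels are independent. Put $p^0=s^0$, and define the exact score
$$
S=\mathcal E(s^R)-\frac Tn\sum_i\log p_i^R(s_i^R).
$$
We show that no candidate scores too high, and then that some candidate scores high enough.

*No score is too high.* The quantity $e^{\beta nS}$ is an importance weight, with mean $\sum_se^{\beta n\mathcal E(s)}=e^{\beta nF}$. Put $t=n\beta^2\varepsilon^2$. Markov's inequality gives
$$
\Pr(S>F+\varepsilon)\le e^{-n\beta\varepsilon}\le e^{-t}.
$$
Given step 3, the errors $X_i$ of the $\hat l_i$ are independent. Lemma 3.3(2) and Chernoff's bound give $\Pr(\frac Tn|\sum_iX_i|>4\varepsilon)\le2e^{-t}$. Hoeffding's inequality gives $\Pr(|\hat{\mathcal E}-\mathcal E(s^R)|>\varepsilon)\le2e^{-t}$.

There are at most $\exp(C\beta^2\log^2(1/\varepsilon))$ candidates, where $C$ does not depend on $C_0$. For large $C_0$, with probability at least $0.95$, every candidate therefore satisfies
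$$
S\le F+\varepsilon,\qquad|\hat S-S|\le5\varepsilon. \tag{7}
$$

*The first weight recovers the optimal field.* Let $p^*$ maximize $\Phi$, and put $h^*=h(p^*)$. By (F2), $p_i^*=\sigma(\beta h_i^*)$. Since $\|h^*\|\le D\sqrt q\le\Lambda$, some $w\in\mathcal N$ is within $\varepsilon^3$ of $\Pi h^*$. For this $w$ put $u^\ell=h(s^{\ell-1})+w-\Pi g^\ell$, which does not depend on $w'$. Then
$$
\begin{aligned}
u^\ell-h^*={}&(w-\Pi h^*)+\Pi\big(h(s^{\ell-1})-g^\ell\big)\\
&+(I-\Pi)\big(h(s^{\ell-1})-h(p^{\ell-1})\big)+(I-\Pi)\big(h(p^{\ell-1})-h^*\big).
\end{aligned}
$$
Given the past, the errors $g_i^\ell-h(s^{\ell-1})_i$ are centered and independent, with covariance at most $(C/d)I$. Since $\Pi$ has rank at most $k\le Cd$, the second term has mean squared norm at most $Ck/(nd)\le C/n$. The third term obeys the same bound by (F4). The fourth has norm at most $\frac T2\|p^{\ell-1}-p^*\|$ by (4).

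For $1\le\ell<R$, Lemma 3.3(1) and (F3) give $\|p^\ell-p^*\|\le\beta\|u^\ell-h^*\|+C\varepsilon^2$. Hence $e_\ell=\mathbb E\|u^\ell-h^*\|$ satisfies $e_1\le C$ and $e_\ell\le\frac12e_{\ell-1}+C\varepsilon$. It follows that
$$
\mathbb E\|u^R-h^*\|\le C\varepsilon. \tag{8}
$$

*The second weight recovers the optimal value.* Condition on the first $R-1$ rounds and on $g^R$. Let $p\in\mathcal P$ maximize
$$
\langle u^R,p\rangle-\tfrac\Lambda2\|\Pi(p-p^*)\|^2+TH(p),
$$
and put $\Delta=p-p^*$. This objective is $T$-strongly concave. Comparing its values at $p$ and $p^*$ gives
$$
\langle u^R,\Delta\rangle+TH(p)-TH(p^*)\ge\tfrac\Lambda2\|\Pi\Delta\|^2+\tfrac T2\|\Delta\|^2.
$$
Adding (5), with $p'=p^*$, cancels both quadratic terms. Thus
$$
\Phi(p)-F^*\ge\langle h^*-u^R,\Delta\rangle\ge-\sqrt2\,\|u^R-h^*\|. \tag{9}
$$

By (F2), $p_i=\sigma(\beta(u^R-\Lambda\Pi\Delta)_i)$. Choose $w'\in\mathcal N$ within $\varepsilon^3$ of $-\Lambda\Pi\Delta$. This choice depends only on what we have conditioned on. For the candidate $(w,w')$ we have $\|p^R-p\|\le C\varepsilon^2$, so $|\Phi(p^R)-\Phi(p)|\le C\varepsilon$ by (F3).

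The score $S$ of this candidate has conditional mean $\Phi(p^R)$. Its conditional variance is at most $C/n$, by (F4) and the bound $y\log^2y\le1$ on $[0,1]$. Together with (8) and (9), this gives $\mathbb E(F^*-S)_+\le C\varepsilon$. Hence $S\ge F^*-C\varepsilon$ with probability at least $0.95$.

By (7), the output lies in $[F^*-C\varepsilon,\,F+6\varepsilon]$. The failure probabilities sum to less than $1/3$. ∎

### 3.4 A Lower Bound for Adaptive Algorithms

At positive temperature, entropy can suppress the effect of a weak planted signal. We first construct a background model in which about $\beta^2$ blocks of variables are magnetized, while their signs can be chosen freely at no cost.

**Lemma 3.6.** *For every large even $k$ there are a symmetric matrix $B\in[-1,1]^{k\times k}$ with zero diagonal, a number $\lambda\ge c/(\sqrt k\log k)$, and a set $V\subseteq[k]$ with $|V|\ge k/10$, with the following properties. The largest eigenvalue of $B$ is $\lambda k$. Every sign vector on $V$ extends to a vector $y\in\{\pm1\}^k$ with $By=\lambda ky$.*

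*Proof.* Let $r=\lfloor k/(2\log_2k)\rfloor$. For a sign matrix $G\in\{\pm1\}^{r\times k}$ put $\mathcal S(G)=\{y\in\{\pm1\}^k:Gy=0\}$. For uniform $G$,
$$
\mathbb E|\mathcal S(G)|=2^k\Big(2^{-k}\tbinom k{k/2}\Big)^r\ge2^kk^{-r}\ge2^{k/2}.
$$

Now draw a uniform sign vector $y$, and then draw the rows of $G$ independently and uniformly among the sign vectors orthogonal to $y$. The resulting law of $G$ has density $|\mathcal S(G)|/\mathbb E|\mathcal S|$ with respect to the uniform law. Under it, $|\mathcal S(G)|\ge2^{k/2}/4$ with probability at least $3/4$.

Given $y$, an off-diagonal entry of $G^\top G$ is a sum of $r$ independent signs with means $\pm1/(k-1)$. By Hoeffding's inequality, with probability at least $1-1/k$ all these entries have absolute value at most $M=1+\sqrt{6r\log k}$.

Fix $G$ with both properties. Put $B=(rI-G^\top G)/M$ and $\lambda=r/(Mk)$. The top eigenspace of $B$ is $\ker G$. For large $k$,
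$$
\sum_{j\le k/10}\tbinom kj\le2^{0.47k}<|\mathcal S(G)|.
$$
By the Sauer–Shelah lemma, $\mathcal S(G)$ realizes every sign pattern on some set $V$ of at least $k/10$ coordinates. ∎

**Theorem 3.7 (Lower bound).** *Let $\beta\in[1,\infty]$ and $\bar\beta=\min\{\beta,1/\varepsilon\}$. Suppose that a randomized adaptive algorithm makes at most $m$ queries and estimates the free energy of every sufficiently large Ising model within $\varepsilon$, with probability at least $2/3$. Then*
$$
m\ge c\,\bar\beta^2\varepsilon^{-2}\exp\big(-C\sqrt{\log\bar\beta}\,\big).
$$

*Proof.* Replacing every variable of a model by many copies preserves $F^*$, by concavity of the entropy. It also makes $F-F^*$ tend to zero, by Theorem 3.1. In view of (F1), we may therefore assume that $\beta\le1/\varepsilon$ and that the algorithm estimates $F^*$ within $2\varepsilon$ for models of any size.

Let $\eta(t)$ be the entropy of a sign with mean $t$. For an Ising model on $n$ variables,
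$$
F^*=\max_{z\in[-1,1]^n}\ \frac{z^\top Wz}{n^2}+\frac Tn\sum_u\eta(z_u).
$$
Put $f(\alpha)=\max_t(\alpha t^2+T\eta(t))$. Comparison with $t=1$ shows that a maximizer $t_\alpha$ satisfies
$$
t_\alpha^2\ge1-(T\log2)/\alpha. \tag{10}
$$

*Bounded $\beta$.* Let the entries of $W$ above the diagonal be independent signs with mean $\alpha$. As $n\to\infty$, $F^*\to f(\alpha)$ in probability. By (10), $f(\frac34+100\varepsilon)-f(\frac34)\ge7\varepsilon$. The algorithm thus distinguishes two coins whose means differ by $100\varepsilon$, and so $m\ge c\varepsilon^{-2}$. From now on $\beta$ exceeds a large constant.

*Two distributions.* Choose an even $k$ of order $\beta^2/\log^2\beta$, small enough that $\lambda\ge2T$ in Lemma 3.6. Take $k$ blocks of $b=\lceil C_1\beta/(\varepsilon k)\rceil$ variables each. Since $k\le\beta/\varepsilon$, the total $n=kb$ lies between $C_1\beta/\varepsilon$ and $2C_1\beta/\varepsilon$.

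For $u$ in block $i$ and $v$ in block $j$, put
$$
W_{uv}=\tfrac12(B_{ij}+A_{uv}).
$$
Here $A$ is symmetric, with zero diagonal and independent signs above it. Under $P_0$ these signs are uniform. Under $P_1$ we first draw a uniform $\xi\in\{\pm1\}^k$. The mean of $A_{uv}$ is then $\delta\xi_i\xi_j$ if $i,j$ are distinct elements of $V$, and zero otherwise. We take $\delta=C_2\varepsilon$.

*The values differ.* Under $P_0$, let $\bar A$ be the $k\times k$ matrix of block averages of $A$. The standard norm bound for symmetric matrices with independent centered sub-Gaussian entries (Vershynin, 2018, Corollary 4.4.8) gives $\|A\|_{\rm op}\le C\sqrt n$ and $\|\bar A\|_{\rm op}\le C\sqrt k/b$, with probability at least $0.99$.

For $z\in[-1,1]^n$, let $\bar z$ replace each coordinate by its block mean, and put $\zeta^2=n^{-1}\sum_u(z_u-\bar z_u)^2$. Since $B\preceq\lambda kI$ and $\eta''\le-1$, the contributions of $B$ and of the entropy total at most $f(\lambda/2)-T\zeta^2/2$. Moreover,
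$$
\frac{z^\top Az}{n^2}=\frac{\bar z^\top A\bar z+(z-\bar z)^\top A(z+\bar z)}{n^2}\le\frac{C\sqrt k}n+\frac{C\zeta}{\sqrt n}.
$$
Maximizing over $\zeta$ gives $F^*\le f(\lambda/2)+C\beta/n\le f(\lambda/2)+\varepsilon$, provided $C_1$ is large.

Under $P_1$, extend $\xi|_V$ to a vector $y$ as in Lemma 3.6. Give every variable in block $i$ the mean $t_{\lambda/2}y_i$. Then $B$ and the entropy contribute exactly $f(\lambda/2)$. By (10), $t_{\lambda/2}^2\ge0.3$, so the contribution of $A$ has mean at least $c\delta$. Its standard deviation is at most $1/n\le\varepsilon$. For large $C_2$ we obtain $F^*\ge f(\lambda/2)+6\varepsilon$ with probability at least $0.99$.

After fixing its random bits, the algorithm therefore yields a deterministic procedure whose transcripts under $P_0$ and $P_1$ have total variation distance above $0.3$. We may assume that it reads exactly $m\le n^2$ distinct entries of $A$ above the diagonal.

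*Short transcripts are close.* Write $\xi_{uv}=\xi_i\xi_j$ for $u$ in block $i$ and $v$ in block $j$. For weights $\alpha_{uv}\in[-1,1]$ that vanish inside blocks, define the function of the transcript
$$
L_\alpha=\mathbb E_\xi\prod_{uv\text{ queried}}(1+A_{uv}\alpha_{uv}\xi_{uv}).
$$
Under $P_0$ each new answer is a uniform sign, so $\mathbb E_0L_\alpha=1$. Let $a(\theta)$ be the supremum of $\log\mathbb E_0L_\alpha^2$ over all such weights with $|\alpha_{uv}|\le\theta$. Jensen's inequality and successive conditioning give $a(\theta)\le\theta^2m$. The likelihood ratio of the two transcripts is one of the $L_\alpha$ with $|\alpha_{uv}|\le\delta$.

Expand $L_\alpha^2$ using the two copies $\xi$ and $\xi\tau$, where $\tau$ is an independent uniform sign vector. This gives
$$
L_\alpha^2=\mathbb E_\tau[\Gamma_\tau L_{\alpha^\tau}],\qquad\Gamma_\tau=\prod_{uv\text{ queried}}(1+\alpha_{uv}^2\tau_{uv}).
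$$
Here $\alpha^\tau_{uv}=2\alpha_{uv}/(1+\alpha_{uv}^2)$ if $\tau_{uv}=1$, and $\alpha^\tau_{uv}=0$ otherwise. Thus $|\alpha^\tau_{uv}|\le\min\{2\theta,1\}$.

For a fixed transcript, $0\le\Gamma_\tau\le e^Q$, where $Q=\sum_{i<j}c_{ij}\tau_i\tau_j$ with $0\le c_{ij}\le\theta^2b^2$ and $\sum c_{ij}\le\theta^2m$. Hence $\|Q\|_{L^2}\le\theta^2b\sqrt m$. Let $\kappa>2$, and suppose that $\kappa\theta^2b\sqrt m\le1/6$. Bonami's inequality $\|Q\|_{L^r}\le(r-1)\|Q\|_{L^2}$ for $r\ge2$ gives
$$
\mathbb E_\tau\Gamma_\tau^\kappa\le1+\sum_{r\ge2}(e/6)^r\le2.
$$
Hölder's inequality, applied jointly over $\tau$ and the transcript, gives
$$
\mathbb E_0L_\alpha^2\le(\mathbb E\,\Gamma_\tau^\kappa)^{1/\kappa}\,(\mathbb EL_{\alpha^\tau}^2)^{1/\kappa}\,(\mathbb EL_{\alpha^\tau})^{1-2/\kappa}.
$$
Therefore
$$
a(\theta)\le\frac{1+a(2\theta)}\kappa\qquad\text{whenever }\kappa\theta^2b\sqrt m\le\tfrac16. \tag{11}
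$$

Put $\ell=\lceil\sqrt{\log_2(\delta^2n^2)}\rceil=O(\sqrt{\log\beta})$ and $\kappa=2^{\ell+7}$. If $\kappa4^\ell\delta^2b\sqrt m\le1/6$, then $\ell$ applications of (11) give
$$
a(\delta)\le\frac1{\kappa-1}+\kappa^{-\ell}4^\ell\delta^2n^2\le\frac1{255}+\frac1{32}<0.04.
$$
The total variation distance would then be at most $\frac12\sqrt{e^{0.04}-1}<0.11$, which is a contradiction. Hence $m>(6\kappa4^\ell\delta^2b)^{-2}$. Since $\delta^2b\le C\varepsilon\log^2\beta/\beta$ and $\kappa4^\ell=e^{O(\sqrt{\log\beta})}$, the theorem follows. ∎

The two bounds identify the exponent throughout the passage from fixed to zero temperature.

**Corollary 3.8.** *For fixed finite $\beta\ge1$, the query complexity of the free energy of large dense Ising models is $\tilde\Theta(\varepsilon^{-2})$. For $\beta=\varepsilon^{-\nu}$ with fixed $\nu\ge0$, it is $\varepsilon^{-2-2\min\{\nu,1\}+o(1)}$. Both statements hold for adaptive and for non-adaptive algorithms.*

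**Remark 3.9 (Normalization).** If the interactions are bounded by a constant other than 1, that constant can be absorbed into $\beta$. If $\beta<1$, it can be absorbed into $K$. The upper bound $\tilde O(\varepsilon^{-2})$ therefore holds at every fixed positive temperature. The same bound holds for estimating $N^{-1}\log Z=\beta F$, where $Z$ is the partition function.

## 4 Related work

The closest earlier work is that of Jain, Koehler and Mossel (2018), who introduced the sample complexity problem for the free energy and treated it by weak regularity and convex duality. Their bounds also scale with the Frobenius norm of the interactions, whereas we assume bounded entries. The rate $n^{-1/2}$ at zero temperature is due to Bender and Krauthgamer (2026), Bei and Wu (2026) and He (2026). The last of these also proves a cubic lower bound for adaptive algorithms. For Ising models, the mean-field error bound in Theorem 3.1 is due to Augeri (2021). Our contribution is the dependence of the number of queries on the temperature, in Theorems 3.5 and 3.7.

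Koehler, Lee and Risteski (2022) split an Ising model into a low-rank part and a high-temperature part, and they enumerate over the former. Their algorithms have access to the whole interaction matrix. Applied to a sample of variables, they already give polynomial running time at fixed temperature for pairwise models, but not our query bound. Enumeration over a few linear statistics goes back to Frieze and Kannan (1999). Bounds of the form (3) are familiar from subspace learning (Rudi, Canas and Rosasco, 2013). Our proof of (3) uses a residual recursion similar to that of Chen et al. (2025).

A cost of order $\beta^2$ per update also appears in minibatch Gibbs sampling (De Sa, Chen and Wong, 2018; Zhang and De Sa, 2019). Removing bias through a Taylor expansion with independent factors is a known statistical device, related to Bernoulli factories for analytic functions (Nacu and Peres, 2005). Gogate, Bidyuk and Dechter (2007) used Markov's inequality on importance weights to bound partition functions from below. The change of measure in Lemma 3.6 is the usual planting argument (Achlioptas and Coja-Oghlan, 2008).

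## 5 Conclusions, Further Research and Applications

Estimating the free energy of a dense MRF takes about $\varepsilon^{-2}$ variables and about $\min\{\beta^2,\varepsilon^{-2}\}$ queries per variable. Neither exponent in the total can be improved, even with adaptive queries. The upper bound needs no assumption on mixing, on the uniqueness of mean-field solutions, or on the signs of the interactions.

Two lower-order gaps remain: the factor $\log^5(1/\varepsilon)$ in the upper bound and the factor $\exp(O(\sqrt{\log\bar\beta}))$ in the lower bound. We have not optimized the dependence on the order and the alphabet. The running time is exponential in $\bar\beta^2$.

A natural application is a model in which each interaction is expensive to obtain, such as a fully connected random field whose potentials are kernel evaluations or human similarity judgements. The energy of a given labeling can be estimated from $O(\varepsilon^{-2})$ further queries. At fixed temperature, Theorem 3.5 thus also estimates its log-likelihood per variable from $\tilde O(\varepsilon^{-2})$ potentials.
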